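\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Risk}{Risk}
\newcommand{\mbP}{\mathbb{P}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Price of Safe Transfer in Functional Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether \textit{transfer learning} for \textit{functional linear regression} (FLR) can adapt to the unknown smoothness of the slope and the offset while avoiding negative transfer. For prediction it can. For estimation of the slope it cannot, even with a single source whose slope is known exactly, and we determine what is lost. Suppose there are $n_0$ target curves and $T$ sources, the target covariance decays like $j^{-2a}$, and the slope has smoothness $m$. Among procedures that keep the target-only rates whatever the sources are, the optimal transfer rate contains the extra term $(\log(n_0T)/n_0)^{m/(m+a)}$. With one large source, full adaptation over $m_0\le m\le m_1$ is possible if and only if $m_1<m_0(1+\frac1{2a})$. We also compute, up to constants, the cost of adaptation for each individual source hypothesis. It is finite exactly when the coefficients of the hypothesis have no gaps running from a frequency $J$ to far beyond $J(J/\log J)^{1/(2a)}$. All upper bounds come from one algorithm, which needs no knowledge of the smoothness, the covariance operators or the positive sources. The estimation results extend to functional generalized linear models with Gaussian covariates, including logistic regression.
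\end{abstract}

\section{Introduction}

Curves recorded by sensors, markets or clinical instruments are often plentiful for some populations and scarce for the one under study. The basic model relating such a curve to a scalar outcome is functional linear regression (FLR),
\begin{equation*}
Y=\ip{X}{\beta}+\epsilon=\int_{\mathcal T}X(u)\beta(u)\,du+\epsilon .
\end{equation*}
\citet{lin2022} brought hypothesis transfer learning to this model. A slope fitted on source samples is corrected by an offset fitted on the target sample, and aggregation on held-out target data guards against negative transfer. Their analysis concerns prediction error, takes the smoothness as known, and assumes that negative sources are separated from positive ones. They close by asking how to reach optimal rates when the slope and the offset have different, unknown smoothness.

A full answer would be one procedure that adapts to smoothness, gains from a good source and ignores a bad one. Such a procedure exists for prediction. We show that none exists for the slope, which is the object one interprets. To see the obstruction, let the source slope be a single rapid oscillation $v$. The target curves may vary so little in the direction $v$ that the target data cannot tell $\beta=v$ from $\beta=0$, although $\|v\|$ is far above the accuracy sought. In the first case the source is perfect and should be copied. In the second the target is very smooth and the source should be ignored. This paper measures the conflict exactly.

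Our contributions are the following. Here $j^{-2a}$ is the order of decay of the target covariance.
\begin{enumerate}
\item Call a procedure \emph{safe} if it attains the target-only minimax rate for every smoothness $m$, whatever the sources are. We find the best transfer rate of a safe procedure, including its logarithm (Theorem~\ref{thm:safe}). It contains the nonparametric term $(\log(n_0T)/n_0)^{m/(m+a)}$, even for $T=1$.

\item We find the ranges of smoothness over which nothing is lost. With one large source they are the intervals $[m_0,m_1]$ with $m_1<m_0(1+\frac1{2a})$ (Theorem~\ref{thm:window}).

\item We identify the sources that cause the loss. For any fixed collection of source hypotheses, the best possible ratio of risk to oracle risk has the order of an explicit \emph{gap index} (Theorem~\ref{thm:cost}). Finiteness of the index is necessary and sufficient for oracle performance. In contrast to a separation condition, it does not involve the unknown target.

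\item We give an algorithm, STL-FLR, from which all the upper bounds follow (Theorem~\ref{thm:upper}). It receives only fitted slopes from the sources. For prediction it adapts to both smoothness indices at aggregation cost $\log(eT)/n_0$ (Corollary~\ref{cor:pred}). Under a standard link condition on the covariances, this answers the adaptation question of \citet{lin2022}.
\end{enumerate}

\paragraph{Literature review.}
Without transfer, minimax rates in FLR are due to \citet{hall2007} and \citet{cardot2010} for the slope and to \citet{cai2012} for prediction. Adaptation to Sobolev smoothness is then free \citep{comte2012}. Offset transfer combined with aggregation was developed for sparse regression by \citet{li2022}, and \citet{yang2026} give a control-variate approach to transfer in FLR. In direct nonparametric regression, transfer procedures adapt to smoothness up to logarithmic factors \citep{caipu2024,lin2024}.

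Several limits on adaptive transfer are known. \citet{hanneke2022} and \citet{hanneke2026} prove impossibility results for classification with many sources. Two works are closest to ours. \citet{hanneke2023} show that, in classification with a hierarchy of models, adaptive transfer rates can be arbitrarily slower than oracle rates. \citet{chakraborty2026} study a finite-dimensional parameter and determine the worst-case ratio to the oracle risk for a fixed number of sources. They find that one source can always be handled and two cannot. Our obstruction can be read as their two-source conflict, with smoothness in the role of the second source. Neither work treats ill-posed function estimation, the optimal rate of safe procedures, or the cost of an individual hypothesis.

We use several known ideas. The balancing rule is that of \citet{lepski1990}, and our two-point bound is a form of the constrained risk inequality of \citet{brown1996}. Adaptation over non-nested convex sets is studied by \citet{cai2005} for linear functionals and by \citet{juditsky2022} for seminorms. Judging candidates against an undersmoothed ridge fit appears in \citet{wang2023}. Our gap condition is a much weaker relative of the polished tail condition of \citet{szabo2015}, imposed on known functions.

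\paragraph{Notation.}
We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal T)$. For operators, $\|\cdot\|$ is the operator norm. Fix an orthonormal basis $\{e_j\}_{j\ge1}$ and put $v_j=\ip{v}{e_j}$. Let $P_J$ be the projection onto $\operatorname{span}\{e_j:j<J\}$ and $Q_J=I-P_J$, so that $P_1=0$ and $Q_\infty=0$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the constants of the model and on the smoothness indices that appear in a statement. They never depend on the sample sizes, on $T$ or on $h$. Between operators, $\lesssim$ and $\asymp$ refer to quadratic forms. Finally, $\ell_T=\log(e(T+1))$.

\section{Preliminaries and Backgrounds}

\paragraph{Problem Set-up.}
We observe independent samples
\begin{equation*}
Y_i^{(t)}=\ip{X_i^{(t)}}{\beta^{(t)}}+\epsilon_i^{(t)},\qquad i=1,\dots,n_t,\quad t=0,1,\dots,T,
\end{equation*}
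where $t=0$ is the target. Within task $t$ the curves are i.i.d.\ and centered, with unknown covariance operator $\Sigma^{(t)}$. The errors are i.i.d.\ $N(0,\sigma^2)$ and independent of the curves. All slopes lie in $\mcB=\{v:\|v\|\le B\}$, and $\sigma$ and $B$ are known. We often drop the index of the target and write $n,\beta,\Sigma$. The risk of an estimator is $\E\|\hat\beta-\beta\|^2$.

\paragraph{Similarity Measure.}
We describe an offset $\delta$ by its tails $\|Q_J\delta\|$, $J\ge1$. This covers many RKHS distances at once. If a kernel $K$ has eigenfunctions $e_j$ and nonincreasing eigenvalues $\mu_j$, then $\|\delta\|_K\le h$ implies $\|Q_J\delta\|^2\le h^2\mu_J$. Rates are stated for the Sobolev balls
\begin{equation*}
\mcW(m,R)=\Big\{v:\sum_{j\ge1}j^{2m}v_j^2\le R^2\Big\},\qquad m>0 .
\end{equation*}

\paragraph{Learning Framework.}
The target receives hypotheses $f_1,\dots,f_T\in L^2$ that are independent of its own data. They may be fits to single sources, pooled fits, or the output of any other method. We add $f_0=0$, which stands for no transfer. Offset transfer learning keeps the tail $Q_Jf_t$ of one hypothesis and corrects the remaining coefficients on the target sample. An oracle would know the best pair $(t,J)$. The question is how well the data can choose it.

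\section{Methodology}

\subsection{An Undersmoothed Target Fit}

Let $\hat\Sigma=n^{-1}\sum_iX_i\otimes X_i$. The target sample enters only through
\begin{equation}\label{eq:ZV}
Z=(n\hat\Sigma+I)^{-1}\sum_{i=1}^nY_iX_i,\qquad V=(\sigma^2+B^2)(n\hat\Sigma+I)^{-1}.
\end{equation}
The fit $Z$ is too noisy to be used as an estimator, but each of its linear functionals is well controlled. Conditionally on any design, Lemma~\ref{lem:ridge} gives
\begin{equation}\label{eq:SG}
\E\exp\ip{u}{Z-\beta}\le2\exp\big(\ip{u}{Vu}/2\big)\qquad\text{for all }u .
\end{equation}

Put $\nu_J=\|P_JVP_J\|$. Estimating the coefficients below $J$ costs about $J\nu_J$. Comparing two given hypotheses below $H$ involves one linear functional and costs only about $\nu_H$. The target can therefore verify more frequencies than it can estimate. For $k\ge1$ let $\rho_k^2=2^kB^2/n$ and $L_k=k+\log(T+1)$, and define the two limits at accuracy $\rho_k$ by
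\begin{equation*}
J_k=\max\{1\le J\le n:(J+k)\nu_J\le\rho_k^2\},\qquad H_k=\sup\{H\ge1:L_k\nu_H\le\rho_k^2\}.
\end{equation*}
Verification uses the seminorm
\begin{equation*}
|v|_k^2=\ip{v}{W_kv},\qquad W_k=Q_{J_k}\big(I+L_k\rho_k^{-2}Q_{J_k}VQ_{J_k}\big)^{-1}Q_{J_k},
\end{equation*}
which ignores the frequencies below $J_k$ and discounts those beyond $H_k$.

\subsection{Safe Transfer via Verification}

\begin{algorithm}[ht]
\caption{Safe transfer learning for FLR (STL-FLR)}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $(Z,V)$; hypotheses $f_0=0,f_1,\dots,f_T$; a tolerance factor $\lambda\ge1$.
\For{$k=1,\dots,\bar k$, where $\bar k=1+\lfloor\log_2n\rfloor$}
\State \textbf{Verification Step:} Let $\tilde t_k$ minimize $|Z-f_t|_k$, and set $\hat\mcS_k=\{t:|f_t-f_{\tilde t_k}|_k\le6\rho_k\}$.
\State \textbf{Selection Step:} Let $\hat t_k$ minimize $\|Q_{J_k\vee H_k}f_t\|$ over $t\in\hat\mcS_k$.
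\State \textbf{Calibration Step:} Let $\hat\beta_k$ be the projection of $f_{\hat t_k}+P_{J_k}(Z-f_{\hat t_k})$ onto $\mcB$.
\EndFor
\State \textbf{Output:} $\hat\beta=\hat\beta_{\hat k}$, where $\hat k$ is the least $k$ with $\|\hat\beta_k-\hat\beta_l\|\le50\sqrt\lambda\,\rho_l$ for all $k\le l\le\bar k$.
\end{algorithmic}
\end{algorithm}

The selection step is what makes Algorithm~\ref{alg} safe. Among the hypotheses that pass verification, it takes the one that asserts least where the target cannot check. The factor $\lambda$ sets how much inflation of the target-only risk the user accepts. With $T=0$ the algorithm is an adaptive estimator for a single sample, so each source can use it to produce its hypothesis.

\section{Theoretical Analysis}\label{sec:theory}

The next two assumptions are in force throughout. Theorems~\ref{thm:upper} and~\ref{thm:cost} use them only for the target.

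\begin{assumption}[Sub-Gaussian curves]\label{as:sg}
$\E\exp\{\ip{X^{(t)}}{u}^2/(\kappa\ip{u}{\Sigma^{(t)}u})\}\le2$ for all $u\ne0$.
\end{assumption}

\begin{assumption}[Link condition]\label{as:link}
For some $a_t>1/2$ and all $u$,
\begin{equation*}
\kappa^{-1}\sum_jj^{-2a_t}u_j^2\le\ip{u}{\Sigma^{(t)}u}\le\kappa\sum_jj^{-2a_t}u_j^2 .
\end{equation*}
\end{assumption}

We write $a=a_0$. Assumption~\ref{as:link} is the usual type of condition for slope estimation \citep{cardot2010}. The covariances need not commute, the $e_j$ need not be their eigenfunctions, and the orders $a_t$ may differ. A Mat\'ern process of order $\nu$ satisfies it with $a_t=\nu+1/2$ in a sufficiently regular boundary-corrected wavelet basis.

Our benchmark is
\begin{equation*}
\mcR_n(v)=\min_{J\ge1}\Big\{\|Q_Jv\|^2+\frac{J^{2a+1}}n\Big\},\qquad \mcR_n^*(\beta)=\min_{0\le t\le T}\mcR_n(\beta-f_t).
\end{equation*}
Thus $\mcR_n(\beta)$ is the bias--variance bound of the best-tuned target-only estimator, and $\mcR_n^*(\beta)$ is that of offset transfer with the best hypothesis and the best tuning.

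\subsection{The Cost of Adaptation for Given Hypotheses}

Let $H(J)=J\,(J/\log(eJ))^{1/(2a)}$. The \emph{gap index} of $v\in L^2$ is
\begin{equation}\label{eq:gap}
\mcG(v)=\sup_{J\ge1}\ \frac{\sum_{j\ge J}v_j^2}{\sum_{j\ge J}v_j^2\,\min\{1,(H(J)/j)^{2a}\}}\in[1,\infty],
\end{equation}
with $0/0=1$. For $\mathbf f=(f_0,\dots,f_T)$ put $\mcG(\mathbf f)=\max_{t,t'}\mcG(f_t-f_{t'})$. The weight in \eqref{eq:gap} is at least $M^{-2a}$ for $j\le MH(J)$ and at most $M^{-2a}$ beyond, for any $M\ge1$. Hence $\mcG(v)<\infty$ if and only if there is an $M$ with
\begin{equation*}
\sum_{j\ge J}v_j^2\le M\sum_{J\le j\le MH(J)}v_j^2\qquad\text{for all }J .
\end{equation*}
That is, a fixed share of every tail must lie at frequencies that the target can verify.

\begin{theorem}[Upper Bound]\label{thm:upper}
For all $n$, all $\beta\in\mcB$ and all fixed hypotheses, the output of Algorithm~\ref{alg} has the following properties.
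\begin{enumerate}
\item[(a)] With $\pi_n(\beta)=\min_{H\ge1}\{\|Q_H\beta\|^2+H^{2a}(\log n+\ell_T)/n\}$,
\begin{equation*}
\E\|\hat\beta-\beta\|^2\le C\lambda\,\min\big\{\mcR_n(\beta),\ \mcR_n^*(\beta)+\pi_n(\beta)\big\}.
\end{equation*}
\item[(b)] If $\mathbf g=(g_0,\dots,g_T)$ is any collection with $\lambda\ge C\ell_T\,\mcG(\mathbf g)$, then
\begin{equation*}
\E\|\hat\beta-\beta\|^2\le C\lambda\,\big\{\mcR_n^*(\beta)+\max_t\|f_t-g_t\|^2\big\}.
\end{equation*}
\end{enumerate}
\end{theorem}

Part (a) excludes negative transfer beyond the factor $C\lambda$, and it bounds the loss against the oracle by $\pi_n(\beta)$. This is the target-only trade-off with one factor of the dimension replaced by a logarithm. Part (b) removes $\pi_n(\beta)$ when the gap index is moderate. Taking $g_0=0$ and $g_t=\beta^{(t)}$ shows that it suffices for the true source slopes to have this property.

The gap index is the right quantity for every estimator. Define the cost of adaptation of $\mathbf f$ by
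\begin{equation*}
\Lambda(\mathbf f)=1\vee\ \sup_{n\ge1}\ \inf_{\tilde\beta}\ \sup_{\beta\in\mcB}\ \frac{\E\|\tilde\beta-\beta\|^2}{\mcR_n^*(\beta)},
\end{equation*}
where $\tilde\beta$ may depend on $\mathbf f$ and on the law of the curves.

\begin{theorem}[Exact Cost of Adaptation]\label{thm:cost}
If $\|f_t\|\le B/3$ for all $t$, then
\begin{equation*}
c\,\mcG(\mathbf f)\le\Lambda(\mathbf f)\le C\ell_T\,\mcG(\mathbf f).
\end{equation*}
In particular, the oracle risk is attainable up to a constant at all sample sizes if and only if $\mcG(\mathbf f)<\infty$. For one hypothesis $f$, the cost is of order $\mcG(f)$.
\end{theorem}

Both cases occur.

\begin{corollary}\label{cor:ex}
\begin{enumerate}
\item[(a)] If $c'J^{-2m_1}\le\|Q_Jv\|^2\le C'J^{-2m_0}$ for all $J$, where $c'>0$ and $0<m_1<m_0(1+\frac1{2a})$, then $\mcG(v)<\infty$.
\item[(b)] Let $m>0$, $p>1$, $j_1=2$, $j_{i+1}=\lceil j_i^p\rceil$, and $f=b\sum_ij_i^{-m}e_{j_i}$ with $0<\|f\|\le B/3$. Then $\mcG(f)<\infty$ if and only if $p<1+\frac1{2a}$. Suppose $p>1+\frac1{2a}$, and let an estimator have risk $O(\mcR_n(\beta-f))$ uniformly in $\beta\in\mcB$. Then its risk at $\beta=0$ is at least a constant times $n^{-m/(m+a)}$ for infinitely many $n$, although $\mcR_n(0)=1/n$.
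\end{enumerate}
\end{corollary}

Part (a) covers coefficients that follow a power law, and almost every Gaussian series with power-law variances. Part (b) is negative transfer of polynomial size at one fixed pair of slopes. These slopes already differ in their second coefficient, so finite-dimensional separation of the kind assumed by \citet{lin2022} does not prevent it.

\subsection{Minimax Rate of Safe Transfer}

We now take the worst case over the sources. Let every source have sample size $n_1$ and order $a_1$, and put $R=B/3$. Let $\Theta(m)$ be the set of $(\beta^{(0)},\dots,\beta^{(T)})\in\mcB^{T+1}$ with $\beta^{(0)}\in\mcW(m,R)$. For $s\ge m$ and $0\le h\le R$, let $\Theta(m,s,h)$ be the subset on which $\beta^{(0)}-\beta^{(t)}\in\mcW(s,h)$ for at least one $t\ge1$. The target-only rate and the oracle transfer rate are
\begin{equation*}
\phi_0(m)=n_0^{-\frac{2m}{2m+2a+1}},\qquad
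\phi_{\rm TL}(m,s,h)=n_1^{-\frac{2m}{2m+2a_1+1}}+h^{\frac{4a+2}{2s+2a+1}}\,n_0^{-\frac{2s}{2s+2a+1}}+\frac1{n_0}.
\end{equation*}
Asymptotics are in $n_0$, and $n_1,T,h$ may depend on $n_0$ in any way. An estimator is \emph{safe} if, for every $m>0$, its maximal risk over $\Theta(m)$ is $O(\phi_0(m))$.

\begin{theorem}[Price of Safety]\label{thm:safe}
Let
\begin{equation*}
\phi_{\rm safe}=\min\bigg\{\phi_0(m),\ \ \underbrace{\phi_{\rm TL}(m,s,h)}_{\text{oracle transfer rate}}+\underbrace{\Big(\frac{\log(n_0T)}{n_0}\Big)^{\frac m{m+a}}}_{\text{price of safety}}\bigg\}.
\end{equation*}
\begin{enumerate}
\item (Upper Bound) Let each source compute $f_t$ by Algorithm~\ref{alg} with no hypotheses, and let the target run Algorithm~\ref{alg} on $f_1,\dots,f_T$, all with $\lambda=1$. The result is safe, and its risk on $\Theta(m,s,h)$ is $O(\phi_{\rm safe})$ for all $m,s,h$.
\item (Lower Bound) For every safe estimator and all $m,s,h$, the maximal risk on $\Theta(m,s,h)$ is at least $c\,\phi_{\rm safe}$ for all large $n_0$.
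\end{enumerate}
\end{theorem}

The lower bound $(\log n_0/n_0)^{m/(m+a)}$ holds even if every source equals the target and is observed without error. To a safe procedure, unlimited perfect source data are therefore worth only about $(n_0/\log n_0)^{1+1/(2m+2a)}$ target curves in the worst case. For Brownian covariates ($a=1$) and $m=1$, the target-only rate is $n_0^{-2/5}$, the oracle can reach $n_0^{-1}$, and no safe procedure beats $(\log n_0/n_0)^{1/2}$.

One might ask for safety only over a range of smoothness. Call an estimator \emph{fully adaptive on} $[m_0,m_1]$ if, for all $m\in[m_0,m_1]$ and all $s,h$, its maximal risk is $O(\phi_0(m))$ on $\Theta(m)$ and $O(\phi_{\rm TL}(m,s,h))$ on $\Theta(m,s,h)$.

\begin{theorem}[Adaptation Window]\label{thm:window}
Let $T=1$ and $0<m_0\le m_1$. A fully adaptive estimator exists if
\begin{equation}\label{eq:window}
m_1<m_0\Big(1+\frac1{2a}\Big).
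\end{equation}
If \eqref{eq:window} fails and $n_1^{-2m_0/(2m_0+2a_1+1)}\le1/n_0$, none exists.
\end{theorem}

Known smoothness is the case $m_0=m_1$, where one source of unknown quality costs nothing. Since $a>1/2$, the window never contains both $m$ and $2m$. The obstruction comes from ill-posedness, and it disappears under the prediction loss $\|v\|_\Sigma^2=\ip{v}{\Sigma v}$.

\begin{corollary}[Prediction]\label{cor:pred}
Let $a_1=a$, $r=m+a$ and $q=s+a$. A version of Algorithm~\ref{alg} that uses none of $m,s,h,a$ satisfies $\E\|\hat\beta-\beta\|_\Sigma^2\lesssim n_0^{-2r/(2r+1)}$ on $\Theta(m)$, and on $\Theta(m,s,h)$
\begin{equation*}
\E\|\hat\beta-\beta\|_\Sigma^2\lesssim n_1^{-\frac{2r}{2r+1}}+h^{\frac2{2q+1}}n_0^{-\frac{2q}{2q+1}}+\frac{\log(eT)}{n_0}.
\end{equation*}
\end{corollary}

\begin{remark}
Corollary~\ref{cor:pred} is in the spirit of classical model selection \citep{birge2001}. Its aggregation cost is nearly parametric, as in \citet{lin2022}. Theorem~\ref{thm:safe} shows that this feature does not carry over to the slope.
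\end{remark}

\section{Extension to Functional Generalized Linear Models}\label{sec:glm}

Suppose now that, in each task, $Y$ given $X$ has density $\exp\{y\eta-\psi(\eta)\}$ with respect to a fixed measure, where $\eta=\ip{X}{\beta^{(t)}}$.

\begin{assumption}\label{as:glm}
The curves are Gaussian, $\psi''$ is Lipschitz on $\mathbb R$, and $0<\psi''\le A$.
\end{assumption}

No positive lower bound on $\psi''$ is required, so logistic regression is included.

\begin{theorem}\label{thm:glm}
Under Assumptions~\ref{as:link} and~\ref{as:glm}, Theorems~\ref{thm:upper}--\ref{thm:window} and Corollary~\ref{cor:ex} hold when $(Z,V)$ is replaced by the pair constructed in Appendix~\ref{app:glm}. This pair uses $a_t$, $\kappa$, $B$ and $\psi$.
\end{theorem}

\section{Discussion and Future Work}

For the slope, a target sample can verify more than it can estimate, but only up to the frequency $H(J)$. The gap index, the price of safety and the adaptation window all come from this limit. The numerical constants in Algorithm~\ref{alg} were chosen for the proofs, and we have not studied their calibration in practice.

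\paragraph{Many Positive Sources.}
Theorem~\ref{thm:safe} assumes only one positive source. For bounded $T$, further positive sources of the same size change the pooled sample size by a constant. For growing $T$, pooled fits can be entered as hypotheses in Theorem~\ref{thm:upper}, but we do not address how to list the sets worth pooling. It would also be useful to replace the factor $\ell_T$ in Theorem~\ref{thm:cost} by an exact measure of the size of $\mathbf f$.

\paragraph{Beyond the Link Condition.}
Proposition~\ref{prop} below holds for every design, whereas the explicit rates and lower bounds use Assumption~\ref{as:link}. We leave open the analogue of the gap index for covariances unrelated to the basis. We also do not settle whether ridge regression with one fixed Gaussian kernel can provide the adaptation, as \citet{lin2022} suggest it might.

\begin{thebibliography}{99}\small
\bibitem[Birg\'e and Massart(2001)]{birge2001} L. Birg\'e and P. Massart. Gaussian model selection. \emph{J. Eur. Math. Soc.}, 3, 2001.
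\bibitem[Brillinger(1982)]{brillinger1982} D. R. Brillinger. A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}, 1982.
\bibitem[Brown and Low(1996)]{brown1996} L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.}, 24, 1996.
\bibitem[Cai and Low(2005)]{cai2005} T. T. Cai and M. G. Low. On adaptive estimation of linear functionals. \emph{Ann. Statist.}, 33, 2005.
\bibitem[Cai and Pu(2024)]{caipu2024} T. T. Cai and H. Pu. Transfer learning for nonparametric regression: Non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272, 2024.
\bibitem[Cai and Yuan(2012)]{cai2012} T. T. Cai and M. Yuan. Minimax and adaptive prediction for functional linear regression. \emph{J. Amer. Statist. Assoc.}, 107, 2012.
\bibitem[Cardot and Johannes(2010)]{cardot2010} H. Cardot and J. Johannes. Thresholding projection estimators in functional linear models. \emph{J. Multivariate Anal.}, 101, 2010.
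\bibitem[Chakraborty and Maity(2026)]{chakraborty2026} A. Chakraborty and S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.
\bibitem[Comte and Johannes(2012)]{comte2012} F. Comte and J. Johannes. Adaptive functional linear regression. \emph{Ann. Statist.}, 40, 2012.
\bibitem[Erdogdu et~al.(2016)]{erdogdu2016} M. A. Erdogdu, L. H. Dicker and M. Bayati. Scaled least squares estimator for GLMs in large-scale problems. \emph{NeurIPS}, 2016.
\bibitem[Hall and Horowitz(2007)]{hall2007} P. Hall and J. L. Horowitz. Methodology and convergence rates for functional linear regression. \emph{Ann. Statist.}, 35, 2007.
\bibitem[Hanneke and Kpotufe(2022)]{hanneke2022} S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. \emph{Ann. Statist.}, 50, 2022.
\bibitem[Hanneke et~al.(2023)]{hanneke2023} S. Hanneke, S. Kpotufe and Y. Mahdaviyeh. Limits of model selection under transfer learning. \emph{COLT}, 2023.
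\bibitem[Hanneke and Xu(2026)]{hanneke2026} S. Hanneke and M. Xu. When more data doesn't help: Limits of adaptation in multitask learning. arXiv:2601.20774, 2026.
\bibitem[Hsu et~al.(2012)]{hsu2012} D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.}, 17, 2012.
\bibitem[Juditsky and Nemirovski(2021)]{juditsky2022} A. Juditsky and A. Nemirovski. Aggregating estimates by convex optimization. arXiv:2107.07836, 2021.
\bibitem[Koltchinskii and Lounici(2017)]{koltchinskii2017} V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli}, 23, 2017.
\bibitem[Lepski(1990)]{lepski1990} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35, 1990.
\bibitem[Li et~al.(2022)]{li2022} S. Li, T. T. Cai and H. Li. Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. \emph{J. R. Stat. Soc. B}, 84, 2022.
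\bibitem[Lin and Reimherr(2022)]{lin2022} H. Lin and M. Reimherr. On hypothesis transfer learning of functional linear models. arXiv:2206.04277, 2022.
\bibitem[Lin and Reimherr(2024)]{lin2024} H. Lin and M. Reimherr. Smoothness adaptive hypothesis transfer learning. \emph{ICML}, 2024.
\bibitem[Massart(2007)]{massart2007} P. Massart. \emph{Concentration Inequalities and Model Selection}. Springer, 2007.
\bibitem[Muirhead(1982)]{muirhead1982} R. J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem[Szab\'o et~al.(2015)]{szabo2015} B. Szab\'o, A. W. van der Vaart and J. H. van Zanten. Frequentist coverage of adaptive nonparametric Bayesian credible sets. \emph{Ann. Statist.}, 43, 2015.
\bibitem[Wang(2023)]{wang2023} K. Wang. Pseudo-labeling for kernel ridge regression under covariate shift. arXiv:2302.10160, 2023.
\bibitem[Yang and Zhou(2026)]{yang2026} Y. Yang and Z. Zhou. Transfer learning for functional linear regression via control variates. arXiv:2601.17217, 2026.
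\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:theory}}

Let $D$ be the diagonal operator with $De_j=\min\{j^{2a}/n,1\}\,e_j$, and put
\begin{equation*}
d(v)=\kappa^2\sigma^{-2}\sum_jj^{-2a}v_j^2 .
\end{equation*}
The proposition and lemmas used below are proved in Sections~\ref{app:prop} and~\ref{app:lem}.

\subsection{Proof of Upper Bound (Theorem~\ref{thm:upper})}

\begin{proof}
We use two facts about $(Z,V)$. The first is \eqref{eq:SG}. The second is that $V\asymp D$ on an event $\Omega$, determined by the curves, with $\mbP(\Omega^c)\le3e^{-cn}$ (Lemma~\ref{lem:design}). The loss is at most $4B^2$ and $\mcR_n\ge1/n$, so $\Omega^c$ is negligible. Fix a design in $\Omega$. Then $\nu_J\asymp\min\{J^{2a}/n,1\}$ for $J\ge2$.

\paragraph{Three comparisons.}
There is a constant $C_1\ge1$ such that, for all $k\le\bar k$,
\begin{align}
\rho_k^2\ge C_1J^{2a+1}/n\quad&\Longrightarrow\quad J_k\ge J,\label{eq:F1}\\
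\rho_k^2\ge C_1H^{2a}(\log n+\ell_T)/n\quad&\Longrightarrow\quad H_k\ge H,\label{eq:F2}\\
\|Q_{J_k}v\|^2&\le C_1\ell_T\,\mcG(v)\,|v|_k^2\quad\text{whenever }\mcG(v)<\infty.\label{eq:F3}
\end{align}
The premise of \eqref{eq:F1} and the bound $k\lesssim2^{k/(2a+1)}$ give
\begin{equation*}
n(J+k)\nu_J\lesssim J^{2a+1}+kJ^{2a}\lesssim C_1^{-2a/(2a+1)}2^k .
\end{equation*}
For large $C_1$ this yields $(J+k)\nu_J\le\rho_k^2$, and also $J\le n$ because $2^k\le2n$. Statement \eqref{eq:F2} follows from $L_k\lesssim\log n+\ell_T$.

For \eqref{eq:F3}, first note that $J_k^{2a+1}\lesssim2^k$. Indeed, if $J_k\ge2$, then $J_k\min\{J_k^{2a}/n,1\}\lesssim\rho_k^2\le2B^2$. This is the claim when $J_k^{2a}\le n$, and it forces $J_k\lesssim1$ otherwise. Since $y/\log(ey)$ increases on $[1,\infty)$ and $L_k\le k\ell_T$,
\begin{equation*}
H(J_k)^{2a}=\frac{J_k^{2a+1}}{\log(eJ_k)}\lesssim\frac{2^k}k\le\frac{\ell_T2^k}{L_k}.
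\end{equation*}
Inversion reverses the order of positive operators, so $V\lesssim D$ gives
\begin{equation*}
|v|_k^2\ge\sum_{j\ge J_k}\frac{v_j^2}{1+CL_k2^{-k}j^{2a}}\gtrsim\frac1{\ell_T}\sum_{j\ge J_k}v_j^2\min\{1,(H(J_k)/j)^{2a}\}.
\end{equation*}
This proves \eqref{eq:F3}.

\paragraph{Conclusion.}
For $y\ge1/n$, let $k^*(y)$ be the least $k\ge1$ with $\rho_k^2\ge C_1y$, so that $\rho_{k^*(y)}^2\lesssim y$. It suffices to check the conditions of Proposition~\ref{prop} for $k^*(y)\le k\le\bar k$, with $y$ equal to each claimed bound. If $y\ge\mcR_n(\beta-f_t)$, then \eqref{eq:F1} at the minimizing $J$ gives $\|Q_{J_k}(\beta-f_t)\|\le\rho_k$.

For $y=\mcR_n(\beta)$ take $t=0$. Condition (i) holds because $f_0=0$.

For $y=\mcR_n^*(\beta)+\pi_n(\beta)$ take the index $t$ attaining $\mcR_n^*(\beta)$. By \eqref{eq:F2}, $\|Q_{H_k}\beta\|\le\rho_k$. Hence
\begin{equation*}
\|Q_{J_k\vee H_k}f_t\|\le\|Q_{J_k}(\beta-f_t)\|+\|Q_{H_k}\beta\|\le2\rho_k,
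\end{equation*}
which is (i). This proves (a).

For (b) take the same $t$ and $y=\mcR_n^*(\beta)+\max_{t'}\|f_{t'}-g_{t'}\|^2$. If $|f_{t'}-f_t|_k\le12\rho_k$, then $|g_{t'}-g_t|_k\le14\rho_k$. When $\lambda\ge C_1\ell_T\mcG(\mathbf g)$, \eqref{eq:F3} gives $\|Q_{J_k}(g_{t'}-g_t)\|\le14\sqrt\lambda\rho_k$. Therefore $\|Q_{J_k}(f_{t'}-f_t)\|\le16\sqrt\lambda\rho_k$, and (ii) holds.
\end{proof}

\subsection{Proof of the Exact Cost (Theorem~\ref{thm:cost})}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(b) with $\mathbf g=\mathbf f$ and $\lambda=C\ell_T\mcG(\mathbf f)$.

For the lower bound, assume $\Lambda=\Lambda(\mathbf f)<\infty$. Fix $v=f_t-f_{t'}$ and $J$ with $Q_Jv\ne0$, and let $N^2>0$ be the denominator in \eqref{eq:gap}. We must show $\|Q_Jv\|^2\lesssim\Lambda N^2$. Put
\begin{equation*}
\Delta=\sum_{j>H(J)}v_je_j,\qquad M=1\vee\frac{\kappa^2}{\sigma^2},\qquad x=\frac{J^{2a+1}}{MN^2}.
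\end{equation*}
Since $H(J)\ge J$, splitting $N^2$ at $H(J)$ gives
\begin{equation}\label{eq:split}
\|Q_J(v-\Delta)\|^2\le N^2,\qquad d(\Delta)\le\frac{MN^2}{H(J)^{2a}}=\frac{\log(eJ)}x .
\end{equation}
If $x<\log(eJ)$, then $N^2\ge1/M$, and so $\|Q_Jv\|^2\le MB^2N^2$.

Otherwise choose the sample size $n=\lfloor x\rfloor\ge x/2$. Then $d(\Delta)\le1$, $e^{nd(\Delta)}\le eJ$ and $J^{2a+1}/n\le2MN^2$. The slopes $\beta=f_{t'}$ and $\beta'=f_{t'}+\Delta$ lie in $\mcB$. Using the hypothesis $f_{t'}$ for the first and $f_t$ for the second,
\begin{equation*}
\mcR_n^*(\beta)\le\frac1n,\qquad\mcR_n^*(\beta')\le\|Q_J(\Delta-v)\|^2+\frac{J^{2a+1}}n\le3MN^2 .
\end{equation*}
Some estimator has risk at most $2\Lambda\mcR_n^*$ on $\mcB$. By Lemma~\ref{lem:two},
\begin{equation*}
\|\Delta\|\le\sqrt{2\Lambda}\,\Big(\sqrt{3M}\,N+\sqrt{eJ/n}\Big)\lesssim\sqrt\Lambda\,N .
\end{equation*}
With \eqref{eq:split}, this gives $\|Q_Jv\|^2\le N^2+\|\Delta\|^2\lesssim\Lambda N^2$.
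\end{proof}

\subsection{Proof of Corollary~\ref{cor:ex}}

\begin{proof}
Here constants may depend on $v$ and $f$.

(a) We have $\sum_{j>H(J)}v_j^2\lesssim H(J)^{-2m_0}=o(J^{-2m_1})$. So the ratio in \eqref{eq:gap}, which is finite for each $J$, tends to one.

(b) For $j_i<J\le j_{i+1}$, both sums in \eqref{eq:gap} have the order of their first nonzero terms. The ratio is thus of order $1\vee(j_{i+1}/H(J))^{2a}$. Its maximum over these $J$ is of order $1\vee j_i^{2ap-2a-1}\log j_i$, which is bounded exactly when $2ap<2a+1$.

Now let $2ap>2a+1$. For large $i$ take $\beta'=Q_{j_i+1}f$ and $n=\lfloor1/d(\beta')\rfloor\asymp j_{i+1}^{2m+2a}$. Then
\begin{equation*}
\|\beta'\|^2\asymp\frac{j_{i+1}^{2a}}n\asymp n^{-\frac m{m+a}},\qquad\mcR_n(\beta'-f)\le\frac{(j_i+1)^{2a+1}}n=o(\|\beta'\|^2).
\end{equation*}
Lemma~\ref{lem:two} with $\beta=0$ shows that the risk at $0$ is at least a constant times $\|\beta'\|^2$.
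\end{proof}

\subsection{Proof of the Price of Safety (Theorem~\ref{thm:safe})}

\begin{proof}
\emph{Upper bound.} For $\beta\in\mcW(m,R)$, optimizing over $J$ gives $\mcR_n(\beta)\lesssim\phi_0(m)$. Theorem~\ref{thm:upper}(a), applied conditionally on the sources, then shows that the estimator is safe. This also proves the bound when $\log(nT)>n$. Otherwise, optimizing over $H$ gives $\pi_n(\beta)\lesssim(\log(nT)/n)^{m/(m+a)}$.

If $\beta-\beta^{(t)}\in\mcW(s,h)$, then $\beta^{(t)}\in\mcW(m,2R)$. Theorem~\ref{thm:upper}(a) for task $t$ gives $\E\|f_t-\beta^{(t)}\|^2\lesssim n_1^{-2m/(2m+2a_1+1)}$. Hence
\begin{equation}\label{eq:oracle}
\E\,\mcR_n(\beta-f_t)\le2\mcR_n(\beta-\beta^{(t)})+2\E\|f_t-\beta^{(t)}\|^2\lesssim\phi_{\rm TL}(m,s,h),
\end{equation}
and the upper bound follows.

\medskip\noindent\emph{Lower bound due to safety.} Let $\alpha=m/(m+a)$ and $\zeta=(1-\alpha)/3$. Take $v=Rj^{-m}e_j$, with $j$ the least integer such that $nd(v)\le\zeta\log n$. For large $n$,
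\begin{equation}\label{eq:bump}
d(v)\le1,\qquad e^{nd(v)}\le n^\zeta,\qquad\|v\|^2\asymp(\log n/n)^\alpha .
\end{equation}
Let all source slopes equal $v$. The target slope $0$ belongs to every Sobolev ball, so a safe estimator has risk $O(n^{\zeta-1})$ there. Since $n^{2\zeta-1}=o(\|v\|^2)$, Lemma~\ref{lem:two} shows that its risk at the target slope $v$ is eventually at least $\|v\|^2/4$. That configuration lies in $\Theta(m,s,h)$.

\medskip\noindent\emph{Lower bounds for all estimators.} We apply Lemma~\ref{lem:fano} three times. In each case $\beta^{(0)}$ ranges over the functions $u_1,\dots,u_M$ of that lemma, and $\gamma>0$ is a small constant. A task whose slope varies with $\beta^{(0)}$ contributes at most $Cn_tx^2J^{-2a_t}$ to the Kullback--Leibler divergence.
\begin{enumerate}
\item Let all source slopes be $0$, and suppose $h^2n_0\ge1$. Take $J=\lceil(h^2n_0)^{1/(2s+2a+1)}\rceil$, $x=\gamma hJ^{-s}$ and $M=\lceil e^{J/8}\rceil$. The divergence is $O(\gamma^2J)$, and $x^2$ has the order of the second term of $\phi_{\rm TL}$. If $h^2n_0<1$, that term is at most $1/n_0$, which is smaller than $\|v\|^2$ in \eqref{eq:bump} for large $n_0$.
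\item Let $\beta^{(1)}=\beta^{(0)}$ and let the other slopes be $0$. Take $J=\lceil n_0^{1/(2m+2a+1)}\vee n_1^{1/(2m+2a_1+1)}\rceil$, $x=\gamma J^{-m}$ and $M=\lceil e^{J/8}\rceil$. The divergence is $O(\gamma^2J)$, and $x^2\asymp\phi_0(m)\wedge n_1^{-2m/(2m+2a_1+1)}$.
\item If $T\ge2$, take $J=\lceil n_0^{1/(2m+2a+1)}\vee(n_0/\log T)^{1/(2m+2a)}\rceil$, $x=\gamma J^{-m}$ and $M=T\wedge\lceil e^{J/8}\rceil$. Fix $\beta^{(t)}=u_t$ for $1\le t\le M$, and let the other source slopes be $0$. Only the law of the target sample varies, so the divergence is $O(\gamma^2(J\wedge\log T))$. Here $x^2\asymp\phi_0(m)\wedge(\log T/n_0)^\alpha$.
\end{enumerate}
For small $\gamma$, all these configurations lie in $\Theta(m,s,h)$ and the divergence is at most $\frac12\log M$. The largest of the four lower bounds is at least $c\,\phi_{\rm safe}$.
\end{proof}

\subsection{Proof of the Adaptation Window (Theorem~\ref{thm:window})}

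\begin{proof}
Let $\alpha=m_0/(m_0+a)$. Condition \eqref{eq:window} is equivalent to $\alpha>2m_1/(2m_1+2a+1)$, and hence to
\begin{equation}\label{eq:equiv}
(\log n/n)^\alpha=O(\phi_0(m_1)).
\end{equation}

Suppose it holds. We exchange the roles of the source and the zero function. Let $f$ be the $L^2$ projection of the source fit onto $\mcW(m_0,2R)$. Run Algorithm~\ref{alg} with $\lambda=1$ on $(Z-f,V)$ and the single hypothesis $-f$, and add $f$ to the output. On $\Theta(m)$ with $m\ge m_0$, the pair $(Z-f,V)$ satisfies \eqref{eq:SG} for the slope $\beta-f\in\mcW(m_0,3R)\subset\mcB$. By Theorem~\ref{thm:upper}(a), the risk given $f$ is at most a constant times
\begin{equation*}
\min\big\{\mcR_n(\beta-f),\ \mcR_n(\beta)+\pi_n(\beta-f)\big\}.
\end{equation*}
The second entry is $O(\phi_0(m)+(\log n/n)^\alpha)$, which is $O(\phi_0(m))$ for $m\le m_1$. On $\Theta(m,s,h)$ the source slope lies in $\mcW(m_0,2R)$, so the projection does not increase its error. The first entry then has expectation $O(\phi_{\rm TL})$ by \eqref{eq:oracle}.

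Conversely, suppose a fully adaptive estimator exists and $n_1$ is as large as stated. Take $v$ from \eqref{eq:bump} with $m=m_0$, and let $\beta^{(1)}=v$. The configuration with $\beta^{(0)}=v$ lies in $\Theta(m_0,m_0,0)$, so the risk there is $O(1/n)$. As $n^{\zeta-1}=o(\|v\|^2)$, Lemma~\ref{lem:two} shows that the risk at $\beta^{(0)}=0$ is eventually at least $\|v\|^2/4$. This configuration lies in $\Theta(m_1)$, which forces \eqref{eq:equiv}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:pred}}

\begin{proof}
Run Algorithm~\ref{alg} with $\lambda=1$ in the inner product $\ip uv_n=\ip{u}{(\hat\Sigma+I/n)v}$, with the basis obtained from $\{e_j\}$ by Gram--Schmidt. Keep the set $\mcB$, and replace $B$ in $\rho_k$ by $B_n=B(1+\|\hat\Sigma\|)^{1/2}$. In this inner product, \eqref{eq:SG} holds with $V=(\sigma^2+B^2)I/n$. Hence $J_k\ge J$ and $H_k=\infty$ whenever $k\le\bar k$ and $2^k\ge C(J+\ell_T)$, and condition (i) of Proposition~\ref{prop} is then automatic.

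On $\Omega$ we have $B_n\lesssim1$ and $\|v\|_n^2\asymp\|v\|_\Sigma^2+\|v\|^2/n$. Off $\Omega$ the loss is bounded. So, for hypotheses in $\mcB$, any $t$, any $J$ and any $g\in\mcB$,
\begin{equation*}
\E\|\hat\beta-\beta\|_\Sigma^2\lesssim\|Q_J(\beta-g)\|_\Sigma^2+\|f_t-g\|_\Sigma^2+\frac{J+\ell_T}n,
\end{equation*}
where $Q_J$ is the original $L^2$ projection. Taking $t=0$ and $g=0$ gives the target-only rate. Applied to a positive source, it gives $\E\|f_t-\beta^{(t)}\|_\Sigma^2\lesssim n_1^{-2r/(2r+1)}$, because $\Sigma^{(t)}\asymp\Sigma$. Finally take $g=\beta^{(t)}$, use $\|Q_J(\beta-g)\|_\Sigma^2\lesssim h^2J^{-2q}$, and optimize over $J$.
\end{proof}

\subsection{Proposition}\label{app:prop}

\begin{proposition}\label{prop}
In a separable Hilbert space, let \eqref{eq:SG} hold for a fixed bounded positive definite $V$. Let $\mcB$ be a closed convex set that contains $\beta$ and lies in the ball of radius $B$. Fix $t\in\{0,\dots,T\}$ and $k^*\ge1$. Suppose that, for each $k^*\le k\le\bar k$, we have $\|Q_{J_k}(\beta-f_t)\|\le\rho_k$ and one of the following:
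\begin{enumerate}
\item[(i)] $\|Q_{J_k\vee H_k}f_t\|\le2\rho_k$;
\item[(ii)] $\|Q_{J_k}(f_{t'}-f_t)\|\le21\sqrt\lambda\,\rho_k$ for every $t'$ with $|f_{t'}-f_t|_k\le12\rho_k$.
\end{enumerate}
Then the output of Algorithm~\ref{alg} satisfies $\E\|\hat\beta-\beta\|^2\le C\lambda\rho_{k^*}^2$ with an absolute constant $C$.
\end{proposition}

\begin{proof}
Every $\hat\beta_k$ is within $2B\le2\rho_{\bar k}$ of $\beta$, so we may assume $k^*\le\bar k$. Put $\xi=Z-\beta$. Fix $k\in[k^*,\bar k]$ and abbreviate $P=P_{J_k}$, $Q=Q_{J_k}$ and $S=I+L_k\rho_k^{-2}QVQ$.

\paragraph{The seminorm.}
For any $v$, the function $u=W_kv$ satisfies $Qu=u$ and $Su=Qv$. Thus $|v|_k^2=\ip{u}{Su}=\|u\|^2+L_k\rho_k^{-2}\ip{u}{Vu}$. Moreover, $y=P_{H_k}Qv$ satisfies $\ip{y}{Sy}\le2\|y\|^2$ by the definition of $H_k$, so $\|y\|^2=\ip{y}{Su}\le\sqrt2\,\|y\|\,|v|_k$. Together with $S\succeq I$, this gives
\begin{equation}\label{eq:semi}
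|v|_k\le\|Qv\|,\qquad\ip{W_kv}{VW_kv}\le\frac{\rho_k^2}{L_k}|v|_k^2,\qquad\|P_{H_k}Qv\|\le\sqrt2\,|v|_k .
\end{equation}

\paragraph{A likely event.}
Let $E_k$ be the event that
\begin{equation*}
\|P\xi\|\le3\rho_k\qquad\text{and}\qquad\ip{W_k(f_{t'}-f_t)}{\xi}\le2\rho_k|f_{t'}-f_t|_k\quad\text{for all }t'.
\end{equation*}
By \eqref{eq:SG}, \eqref{eq:semi} and Chernoff's bound, the second requirement fails with probability at most $2Te^{-2L_k}\le2e^{-2k}$. The first is trivial if $J_k=1$. Otherwise let $\nu=\nu_{J_k}$, and let $G$ be an independent standard Gaussian vector in the range of $P$. Linearizing the square as in \citet{hsu2012},
\begin{equation*}
\E e^{\|P\xi\|^2/(4\nu)}=\E e^{\ip G\xi/\sqrt{2\nu}}\le2\E e^{\|G\|^2/4}\le2\cdot2^{J_k/2}.
\end{equation*}
Since $\rho_k^2\ge(J_k+k)\nu$, Markov's inequality gives $\mbP(\|P\xi\|>3\rho_k)\le2e^{-2k}$. Thus $\mbP(E_k^c)\le4e^{-2k}$.

\paragraph{Accuracy at one level.}
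Work on $E_k$ and let $v=f_{\tilde t_k}-f_t$. Expanding $|Z-f_{\tilde t_k}|_k^2\le|Z-f_t|_k^2$ gives
\begin{equation*}
|v|_k^2\le2\ip{W_kv}{\xi}+2\ip{W_kv}{\beta-f_t}\le6\rho_k|v|_k .
\end{equation*}
Hence $t\in\hat\mcS_k$, and $w=f_{\hat t_k}-f_t$ satisfies $|w|_k\le12\rho_k$. Under (ii), $\|Qw\|\le21\sqrt\lambda\rho_k$. Under (i), the selection step and \eqref{eq:semi} give
\begin{equation*}
\|Qw\|\le\|P_{H_k}Qw\|+2\|Q_{J_k\vee H_k}f_t\|\le(12\sqrt2+4)\rho_k\le21\rho_k .
\end{equation*}
Projection onto $\mcB$ does not increase the distance to $\beta$, so in both cases
\begin{equation}\label{eq:acc}
\|\hat\beta_k-\beta\|\le\|P\xi\|+\|Q(f_t-\beta)\|+\|Qw\|\le25\sqrt\lambda\,\rho_k .
\end{equation}

\paragraph{Balancing.}
Call level $k$ accurate if $\|\hat\beta_k-\beta\|\le25\sqrt\lambda\rho_k$. Level $\bar k$ is always accurate. Let $k_0$ be the least $k\ge k^*$ such that all levels from $k$ to $\bar k$ are accurate. Then $\hat k\le k_0$, and so $\|\hat\beta-\beta\|\le75\sqrt\lambda\rho_{k_0}$. If $k_0>k^*$, then $E_{k_0-1}$ fails by \eqref{eq:acc}. Therefore
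\begin{equation*}
\E\rho_{k_0}^2\le\rho_{k^*}^2+\sum_{k\ge1}4e^{-2k}\rho_{k+1}^2\le\rho_{k^*}^2+\frac{3B^2}n\le3\rho_{k^*}^2 .\qedhere
\end{equation*}
\end{proof}

\subsection{Lemmas}\label{app:lem}

\begin{lemma}\label{lem:ridge}
Conditionally on the curves, the pair \eqref{eq:ZV} satisfies \eqref{eq:SG}.
\end{lemma}
\begin{proof}
With $U=(n\hat\Sigma+I)^{-1}$ we have $Z-\beta=-U\beta+U\sum_i\epsilon_iX_i$. So $\ip{u}{Z-\beta}$ is Gaussian with variance $\sigma^2\ip{u}{(U-U^2)u}\le\sigma^2\ip{u}{Uu}$. Its mean is at most $B\ip{u}{Uu}^{1/2}\le\frac12+\frac12B^2\ip{u}{Uu}$. The claim follows because $e^{1/2}<2$.
\end{proof}

\begin{lemma}\label{lem:design}
On an event $\Omega$ of probability at least $1-3e^{-cn}$, we have $n\hat\Sigma+I\asymp n\Sigma+I$ and $V\asymp D$.
\end{lemma}
\begin{proof}
We use Theorem~9 of \citet{koltchinskii2017}. For $n$ i.i.d.\ centered sub-Gaussian elements of a Hilbert space with covariance $S$ and sample covariance $\hat S$, and for $x\ge1$, with probability at least $1-e^{-x}$,
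\begin{equation*}
\|\hat S-S\|\lesssim\sqrt{\|S\|\tr S/n}+\tr S/n+\|S\|\big(\sqrt{x/n}+x/n\big).
\end{equation*}
Apply it to $(\Sigma+MI/n)^{-1/2}X_i$, for which $\|S\|\le1$ and $\tr S\le n\tr\Sigma/M$. Take $M$ a large constant and $x=cn$ with $c$ small; if $cn<1$ there is nothing to prove. Then $\|\hat S-S\|\le\frac12$, so
\begin{equation*}
\tfrac12(n\Sigma+MI)\preceq n\hat\Sigma+MI\preceq\tfrac32(n\Sigma+MI).
\end{equation*}
This gives the first claim. The second follows because $n\Sigma+I\asymp D^{-1}$ by Assumption~\ref{as:link}.
\end{proof}

\begin{lemma}[Constrained risk inequality]\label{lem:two}
Let two configurations have the same source slopes, and target slopes $\beta,\beta'$ with $d=d(\beta'-\beta)\le1$. Then the risks of any estimator satisfy
\begin{equation*}
\|\beta'-\beta\|\le\Risk(\beta')^{1/2}+\big(e^{nd}\Risk(\beta)\big)^{1/2}.
\end{equation*}
\end{lemma}
\begin{proof}
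Under $\beta$, the likelihood ratio has second moment $\{\E\exp(\ip{X}{\beta'-\beta}^2/\sigma^2)\}^n$. By Assumptions~\ref{as:sg} and~\ref{as:link} and Jensen's inequality, this is at most $2^{nd}$. Now
\begin{equation*}
\|\beta'-\beta\|\le\E_{\beta'}\|\tilde\beta-\beta'\|+\E_{\beta'}\|\tilde\beta-\beta\|.
\end{equation*}
Change measure in the last term and apply the Cauchy--Schwarz inequality to both terms.
\end{proof}

\begin{lemma}[Fano and Varshamov--Gilbert]\label{lem:fano}
Let $J\ge1$, $x>0$ and $2\le M\le\lceil e^{J/8}\rceil$. There are $u_1,\dots,u_M\in\operatorname{span}\{e_j:J\le j<2J\}$ of norm $x$ with pairwise distances at least $x$. If $M$ configurations have these target slopes and pairwise Kullback--Leibler divergences at most $\frac12\log M$, then every estimator has risk at least $cx^2$ at one of them.
\end{lemma}
\begin{proof}
There are at least $e^{J/8}$ sign vectors of length $J$ with pairwise Hamming distances at least $J/4$ \citep[Lemma~4.7]{massart2007}. Scale them by $x/\sqrt J$. Under the divergence bound, Birg\'e's form of Fano's lemma \citep[Corollary~2.18]{massart2007} says that every test among the $M$ laws errs with probability at least $1/(2e+1)$ under one of them. Apply this to the test that returns the $u_i$ nearest to the estimator.
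\end{proof}

\section{Proofs for Section~\ref{sec:glm}}\label{app:glm}

\subsection{Proof of Upper Bounds (Theorem~\ref{thm:glm})}

\begin{proof}
It suffices to construct $Z$ satisfying \eqref{eq:SG} with $V=CD$, since the upper bounds use nothing else about the data. We rely on the proportionality of the least squares slope and the true slope under a Gaussian design \citep{brillinger1982}, and we estimate the proportionality factor, an idea also used by \citet{erdogdu2016}.

\paragraph{Population quantities.}
Let $G\sim N(0,1)$, $\omega(z)=\E\psi''(zG)$ and $\varphi(z)=z\,\omega(z)=\E[G\psi'(zG)]$. On $[0,\sqrt\kappa B]$, the function $\omega$ is Lipschitz and bounded away from zero, and $\varphi'(z)=\E[G^2\psi''(zG)]$ is bounded away from zero. Put $\theta=\|\beta\|_\Sigma$ and $b=\omega(\theta)\beta$. Then $\|b\|_\Sigma=\varphi(\theta)$, and Stein's identity gives $\E[YX]=\Sigma b$. Since $\psi''\le A$, the response $Y$ is sub-Gaussian with bounded norm.

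Let $J=\lceil n^{1/(2a)}\rceil$ and $n'=\lfloor n/3\rfloor$. For bounded $n$ we can take $Z=0$. As $a>1/2$, we may therefore assume $2\le J\le n'/2$. On the range of $P_J$ define
\begin{equation*}
\Sigma_J=P_J\Sigma P_J,\qquad\|u\|_*^2=\ip{u}{\Sigma_J^{-1}u}\le\kappa n\ip{u}{Du},\qquad g=P_J\Sigma b,\qquad b^J=\Sigma_J^{-1}g .
\end{equation*}
The function $b^J$ is the $\Sigma$-orthogonal projection of $b$ onto this range. Hence
\begin{equation}\label{eq:trunc}
\|b-b^J\|_\Sigma^2+\|b^J-P_Jb\|_\Sigma^2=\|Q_Jb\|_\Sigma^2\lesssim1/n .
\end{equation}

\paragraph{Construction.}
Take three disjoint subsamples of size $n'$. Let $S=\sum_iP_JX_i\otimes P_JX_i$ on the first, and let $\hat g$ and $\hat g'$ be the averages of $Y_iP_JX_i$ on the other two. Put $\hat b=(n'-J+2)S^{-1}\hat g$. Choose $\hat\theta\in[0,\sqrt\kappa B]$ with $\varphi(\hat\theta)^2$ closest to $\ip{\hat g'}{\hat b}$, and set $\tilde Z=\hat b/\omega(\hat\theta)$.

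\paragraph{Deviations.}
Fix $u,v$ in the range of $P_J$ and $1\le x\le cn$. Each bound in this paragraph holds with probability at least $1-Ce^{-x}$. For $u\ne0$, the ratio $\|u\|_*^2/\ip{u}{S^{-1}u}$ has the $\chi^2_{n'-J+2}$ law \citep[Theorem~3.2.12]{muirhead1982}. Chi-square concentration and polarization give
\begin{equation*}
\big|\ip{u}{\{(n'-J+2)S^{-1}-\Sigma_J^{-1}\}v}\big|\lesssim\|u\|_*\|v\|_*\sqrt{x/n}.
\end{equation*}
Bernstein's inequality gives $|\ip{u}{\Sigma_J^{-1}(\hat g-g)}|\lesssim\|u\|_*\sqrt{x/n}$. Combined with a net of size $5^J$, it also gives $\|\hat g\|_*\lesssim1$. The same bounds hold for $\hat g'$. Taking $v=\hat g$, which is independent of $S$,
\begin{equation}\label{eq:bhat}
|\ip{u}{\hat b-b^J}|\lesssim\|u\|_*\sqrt{x/n}.
\end{equation}
Apply \eqref{eq:bhat} with the independent direction $u=\hat g'$, apply Bernstein's inequality to $\ip{\hat g'-g}{b^J}$, and use \eqref{eq:trunc}. This yields $|\ip{\hat g'}{\hat b}-\varphi(\theta)^2|\lesssim\sqrt{x/n}$. Consequently,
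\begin{equation*}
\varphi(\theta)\,\Big|\frac1{\omega(\hat\theta)}-\frac1{\omega(\theta)}\Big|\lesssim\varphi(\theta)\,|\varphi(\hat\theta)-\varphi(\theta)|\le|\varphi(\hat\theta)^2-\varphi(\theta)^2|\lesssim\sqrt{x/n}.
\end{equation*}
Since $\|b^J\|_\Sigma\le\varphi(\theta)$, the decomposition
\begin{equation*}
\tilde Z-P_J\beta=\frac{\hat b-b^J}{\omega(\hat\theta)}+\Big(\frac1{\omega(\hat\theta)}-\frac1{\omega(\theta)}\Big)b^J+\frac{b^J-P_Jb}{\omega(\theta)}
\end{equation*}
shows that $|\ip{u}{\tilde Z-P_J\beta}|\lesssim\|u\|_*\sqrt{x/n}$.

\paragraph{Conclusion.}
With probability at least $1-Ce^{-cn}$ we have $S\gtrsim n\Sigma_J$, by the standard bound on the least singular value of a Gaussian matrix, and hence $\|\tilde Z\|_\Sigma\lesssim1$. Let $Z=\tilde Z$ if $\sum_jj^{-2a}\tilde Z_j^2$ is below a large constant, and $Z=0$ otherwise. Then $|\ip{u}{Z-P_J\beta}|\lesssim\|u\|_*$ always, so the deviation bound holds for $Z$ and all $x\ge1$.

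For general $u$, the remaining term satisfies $|\ip{u}{Q_J\beta}|\le B\|Q_Ju\|\le B\ip{u}{Du}^{1/2}$. Thus $y=\ip{u}{Z-\beta}$ satisfies $\E e^{y^2/K^2}\le2$ with $K^2=C\ip{u}{Du}$. The inequality $y\le y^2/K^2+K^2/4$ gives \eqref{eq:SG}.
\end{proof}

\subsection{Proof of Lower Bounds (Theorem~\ref{thm:glm})}

\begin{proof}
Given $X$, the likelihood ratio of the natural parameter $\eta'$ against $\eta$ has second moment
\begin{equation*}
\exp\{\psi(2\eta'-\eta)-2\psi(\eta')+\psi(\eta)\}\le\exp\{A(\eta'-\eta)^2\}
\end{equation*}
under $\eta$, and the Kullback--Leibler divergence is at most $A(\eta'-\eta)^2/2$. These are the bounds of the linear model with $\sigma^2=1/A$. The lower bounds use no other property of the responses.
\end{proof}

\end{document}
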